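# Asymptotically Optimal Acquisition of Weak Lidar Returns with Gated Single-Photon Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, the shortest fixed exposure with which a detector with dead time can locate a lidar return, optimizing over adaptive gating rules and estimators. The number $K$ of time bins tends to infinity, the background per bin is known and tends to zero, and the pulse has fixed width and contrast. The dead time is at most one period and at least a fixed fraction of it. Hardware enters through the number $R\ge\log_2K$ of bits that select the gate waveform in each period. Suppose that the pile-up $\rho$ is fixed, the return strength is independent of range, and the error probability vanishes more slowly than any power of $K$. For $R=K^{\nu+o(1)}$ with $0\le\nu\le1$, the optimal exposure is then asymptotically $1+\rho(1-\nu)$ times that of a detector without dead time. In this regime no adaptive rule with boundedly many windows per period beats free-running, whereas a fully programmable gate removes the entire cost of dead time. We extend the law to growing pile-up and distance attenuation. For single-bin pulses of known constant strength, we also extend it to error probabilities down to $1/K$.

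## 1. Introduction

Before a single-photon lidar can measure a range precisely, it must find the return pulse among many time bins of background light. Dead time makes this search slow. If a dead-time interval contains $\rho$ background photons on average (the *pile-up*), a *free-running* detector is sensitive for only a fraction $1/(1+\rho)$ of the time. *Gating* can save that sensitivity for the pulse, but the pulse position is the unknown. Jorgensen and Johnson [1] identified the best gate for an "oracle" that knows the scene, and showed that an adaptive rule matches its Fisher information as the exposure tends to infinity. That limit does not charge for the search. They also asked which hardware would best narrow the gap between practical gates and the oracle.

In this paper, we solve the search problem to first order for short, weak pulses, and answer the hardware question for that problem. Let the period have $K$ bins, each with mean background $b$, and let $bI$ be the Kullback–Leibler information in one fully observed pulse. Suppose that $R$ bits select the gate waveform in each period. Under the assumptions of Section 2, for a range-independent return and a slowly vanishing error probability, the optimal number of periods is

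$$
N_\star\sim\frac1{bI}\Big(\log K+\rho\,\log_+\frac1{bR}\Big)
\tag{1.1}
$$

(Section 3). The first term is the time needed without dead time. The second is the whole price of dead time.

When $R\rho=K^{o(1)}$, free-running attains (1.1), so feedback gives no first-order gain. When $\rho$ is bounded and $R\ge K^{1-o(1)}$, the price of dead time is negligible (Section 4). The optimum is approached by surveying all delays and then gating on a shortlist, and the same method gives a closed-form optimum for distance-attenuated lidar (Section 5).

The main technical step is a lower bound that holds for every menu of $2^R$ waveforms. We run the rule on a scene with no pulse. Background fluctuations create scattered false candidates, which a reliable rule must examine. No waveform in a small menu is appreciably correlated with them, so the rule must examine ordinary bins nearly as long. The resulting detections block the most convincing false candidate, which itself needs the full observation time of an ideal detector. The two costs therefore add.

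### 1.1. Examples of gating hardware

Free-running, shifted gates [3], and the pre-planned schedules of [1] use no data-dependent bits. A gate with boundedly many adaptively placed windows per period uses $O(\log K)$ bits. This includes the Thompson-sampling gate of [4]. A rule that computes an arbitrary randomized waveform from a finite-dimensional estimate, rounded to polynomial precision, also uses $O(\log K)$ bits. A pattern generator with $S$ windows uses $O(S\log K)$ bits, and $R=K$ allows every causal rule. We place no limit on the controller's memory or computation.

### 1.2. Related work

The detector model and its local estimation theory are from [2]. In [1], free-running is shown to minimize asymptotic variance among pre-planned schedules for shift-symmetric scenes when $\rho\le\log2$. That result is exact and allows general pulses. Ours concerns search time for weak pulses and is first-order, but it covers every fixed pile-up and adaptive competitors. Our survey stage uses the feasibility constraints and the $\alpha$-scheme of [1].

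Gupta et al. [3] derive uniform gate shifting from an approximate upper bound on the probability of a wrong depth bin. Po et al. [4] demonstrate gains from adaptive gating experimentally. Free-running is analyzed in [5, 6]. To our knowledge, no earlier work gives matching bounds on search time over adaptive gates with dead time.

Screening followed by confirmation goes back at least to Posner [7]. Its benefits under a sampling budget are studied in [8–10]. Tchamkerten et al. [11] prove the related fact that adaptive sparse sampling costs nothing in asynchronous communication. Our ideal-detector term is an orthogonal-signaling calculation of the kind in [12]. We also borrow Hoeffding's test statistic [13], the change of measure behind sphere-packing bounds [14], and the truncated second-moment method [15]. The new elements are the dependence on the waveform menu and the additive dead-time law.

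### 1.3. Notation

Logarithms are natural, $z_+=\max\{z,0\}$, and $\log_+z=(\log z)_+$. We write $\mathrm{kl}(q\|p)$ for the Bernoulli divergence and $d(\mu\|m)=\mu\log(\mu/m)-\mu+m$ for the Poisson divergence. Limits are taken as $K\to\infty$, and $\sim$ means that the ratio tends to one. Positive constants $c,C$ do not depend on $K$ and may change between lines. In the proofs they may depend on fixed tolerances, but the constants in $O(\varepsilon)$ do not.

## 2. Pulse acquisition with dead time

### 2.1. Modeling the detector and its gate

As in [1, 2], time bins are indexed by $t=0,1,\dots$, and bin $t$ has *phase* $t\bmod K$. The incident events $Z_t\sim\mathrm{Ber}(1-e^{-\lambda_{t\bmod K}})$ are independent. With a dead time of $D$ bins, the planned gate $H_t\in\{0,1\}$, actual gate $G_t$, and detection $Y_t$ satisfy

$$
G_t=H_t\Big(1-\sum_{i=1}^DY_{t-i}\Big),\qquad Y_t=G_tZ_t,
\tag{2.1}
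$$

where $Y_t=0$ for $t<0$. A *rule* chooses $H_t$ from $Y_0,\dots,Y_{t-1}$ and a random seed $U$ that is independent of the scene and the photons. A bin with $G_t=1$ is a *look*. We write $n_r(\ell)$ for the number of looks at phase $r$ in the first $\ell$ periods.

**Definition 2.1 ($R$-bit rule).** A rule is an *$R$-bit rule* if, for every $\ell$, its waveform $(H_{\ell K},\dots,H_{\ell K+K-1})$ belongs to a menu of at most $2^R$ waveforms that depends only on $\ell$ and $U$.

### 2.2. The lidar model

Fix a width $w\ge1$, a nonempty compact set $\mathcal F\subset[0,\infty)^w\setminus\{0\}$ of pulse profiles, and a continuous nonincreasing attenuation $g:[0,1]\to(0,\infty)$. The unknown is $\theta=(\tau,f)$, with delay $\tau\in\{0,\dots,K-w\}$ and profile $f\in\mathcal F$. In the *window* of $\tau$,

$$
\lambda_{\tau+i}=b\big(1+g(\tau/K)f_i\big),\qquad0\le i<w,
$$

and $\lambda_r=b$ elsewhere. The set $\mathcal F$ can represent unknown reflectivity, pulse shape, and sub-bin offset. The background $b$ is known.

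Put $p=1-e^{-b}$ and $\rho=bD$. This agrees with the pile-up of [1] up to $O(b)$. We write $P_\varnothing$ for the law with background only.

The *acquisition time* $N_\star$ is the least $N$ for which some $R$-bit rule, run for $N$ periods, and some estimator based on its seed and data satisfy

$$
\sup_\theta P_\theta\big(|\hat\tau-\tau|\ge w\big)\le\delta .
\tag{2.2}
$$

We define $N_{\rm fr}$ in the same way for free-running ($H_t\equiv1$), and $N_{\rm id}$ for an ideal detector that sees every $Z_t$.

**Assumption 2.2.** The objects $w,\mathcal F,g$ and a constant $c_0>0$ are fixed. As $K\to\infty$,

$$
c_0K\le D\le K,\qquad b\to0,\qquad\rho\ge c_0,\qquad R\ge\log_2K,\qquad\delta\to0 .
$$

This assumption is in force throughout. It allows $\rho\to\infty$. Our lower bounds also apply to rules with fewer than $\log_2K$ bits, since these form a subclass. Set

$$
x=\log_+\frac1{bR},\qquad y=\log\frac1\delta ,
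$$

and note that $x\le\log K$ for large $K$.

### 2.3. Information quantities

For $s\in[0,1]$, define the worst-case information and its harmonic mean over the farthest dead-time interval by

$$
I(s)=\min_{f\in\mathcal F}\sum_{i<w}d\big(1+g(s)f_i\,\|\,1\big),\qquad
\frac1{\bar I}=\frac KD\int_{1-D/K}^1\frac{ds}{I(s)} .
$$

The function $I$ is positive, continuous, and nonincreasing. With $c_\sigma(m)=1-\sigma+\sigma m-m^\sigma$, also define

$$
\Phi_s(h,y)=\max_{f\in\mathcal F}\ \inf_{0<\sigma<1}
\frac{(1-\sigma)h+\sigma y}{\sum_{i<w}c_\sigma(1+g(s)f_i)} .
\tag{2.3}
$$

About $\Phi_s(h,y)/b$ looks at a window suffice to test it with false-alarm probability $e^{-h}$ and miss probability $e^{-y}$. When $g\equiv1$, we write $I$ and $\Phi$.

## 3. The optimal acquisition time

The lower bounds in this section are proved in Appendix A and the upper bounds in Appendix B.

### 3.1. An additive law

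We first take $\delta$ to vanish slowly, in the sense that

$$
\rho\,(y+\log\log K)=o(\log K+\rho x).
\tag{3.1}
$$

This implies $y=o(\log K)$. It is equivalent to $y=o(\log K)$ if $\rho$ is bounded, or if $bR\le K^{-c}$ for some $c>0$.

**Theorem 3.1.** *Under Assumption 2.2 and (3.1),*

$$
N_{\rm id}\sim\frac{\log K}{bI(1)},\qquad
N_\star\sim\frac{\log K}{bI(1)}+\frac{\rho x}{b\bar I}.
$$

Taking $g\equiv1$ gives (1.1). The lower bound allows any menus of $2^R$ waveforms. The only data-dependent waveforms needed for the upper bound are unions of at most $R/\log_2K$ short windows. Independently placed windows are therefore a first-order optimal use of $R$ control bits.

### 3.2. Polynomially small error probabilities

For the single-bin pulse used in [3, 4], we also determine the tradeoff between time and reliability.

**Theorem 3.2.** *Under Assumption 2.2, let $w=1$, $g\equiv1$, and $\mathcal F=\{m-1\}$ with $m>1$. Suppose $\delta=K^{-\beta}$ with $0<\beta\le1$, and $x/\log K\to\xi$. Then*

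$$
N_{\rm id}\sim\Phi(1,\beta)\frac{\log K}b,\qquad
N_\star\sim\big[\Phi(1,\beta)+\rho\,\Phi(\xi,\beta)\big]\frac{\log K}b .
$$

Since $\Phi(0,\beta)=\beta/(m-1-\log m)$, even an unrestricted gate pays a first-order price for dead time at this reliability.

### 3.3. Catching up with the oracle

The Fisher information about the pulse is linear in the numbers of looks in its window [2]. Let $N_\star(V)$ be the least $N$ for which some $R$-bit rule satisfies

$$
\inf_\theta P_\theta\Big(\min_{i<w}n_{\tau+i}(N)\ge V\Big)\ge1-\delta .
$$

**Theorem 3.3.** *Under Assumption 2.2 and (3.1), let $g\equiv1$ and let $V$ be an integer with $bV\ge c_0\log K$. Then*

$$
N_\star(V)\sim V+\rho\min\Big\{V,\frac x{bI}\Big\}.
$$

An oracle opens only the pulse window and spends about one period per look. Without knowledge of the delay, the first $x/(bI)$ looks cost $1+\rho$ periods each, and later looks come at the oracle's rate. This locates the crossover between the free-running and oracle benchmarks of [1].

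## 4. When does feedback pay?

**Corollary 4.1 (simple gates).** *Under Assumption 2.2, let $g\equiv1$ and $R\rho=K^{o(1)}$. Suppose that either $y=o(\log K)$ or the hypotheses of Theorem 3.2 hold. Then*

$$
N_\star\sim N_{\rm fr}\sim(1+\rho)N_{\rm id}.
$$

The proof is in Appendix C. In this regime, pre-planned schedules, Thompson sampling of one window, and gates computed from a rounded point estimate all fail to improve on free-running to first order.

**Corollary 4.2 (programmable gates).** *Under Assumption 2.2, let $g\equiv1$, let $\rho$ be bounded, and let $y=o(\log K)$. If $R=K^{\nu+o(1)}$ with $0\le\nu\le1$, then*

$$
N_\star\sim\big(1+\rho(1-\nu)\big)N_{\rm id}.
$$

*Proof.* Here $x=\log_+(D/(\rho R))=(1-\nu+o(1))\log K$. Apply Theorem 3.1. ∎

**Remark 4.3.** Corollary 4.1 is consistent with the gains measured in [4]. With several hundred bins, $\log(R\rho)/\log K$ is not small. The corollary says that the relative saving in fixed exposure vanishes as $K$ grows at fixed pile-up and contrast.

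## 5. An optimal gating scheme with application to attenuated lidar

### 5.1. Survey and confirmation

Let $\hat p_r(n)$ be the fraction of detections among the first $n$ looks at phase $r$. We score a delay by

$$
F_\tau(n)=n\sum_{i<w}\mathrm{kl}\big(\hat p_{\tau+i}(n)\,\|\,p\big),
$$

which does not involve the unknown profile. Fix $\varepsilon\in(0,1/4)$ and put $x'=x+2\log\log K$. For $0\le r<K$, set

$$
u_r=\Big\lceil\frac{(1+\varepsilon)^2}b\Phi_{r/K}(x',y)\Big\rceil,\qquad
v_r=\Big\lceil\frac{(1+\varepsilon)^2}b\Phi_{r/K}(\log K,y)\Big\rceil .
$$

Define

$$
T=u_{K-1}+p\sum_{r=K-D}^{K-1}u_r,\qquad
k=\max_r(v_r-u_r)+\Big\lceil\frac{\varepsilon\log K}b\Big\rceil,\qquad
S=\Big\lfloor\min\Big\{\frac R{\log_2K},\frac{c_1\varepsilon}b\Big\}\Big\rfloor .
$$

Here $c_1$ is small enough that any $S$ windows contain at most $\varepsilon/10$ expected photons per period.

**Algorithm 1 (survey and confirmation).**

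1. *Survey.* Run the pre-planned schedule of Lemma B.2 with targets $u_r$. For $g\equiv1$, this is free-running with regular randomized restarts.
2. *Shortlist.* Keep each $\tau$ that has $u_\tau$ looks at every phase of its window and satisfies $F_\tau(u_\tau)\ge(1+\varepsilon)x'$.
3. *Confirm.* Arrange the shortlist in $\lfloor1+C_1\rho/\log K\rfloor$ groups of $S$ delays, padding or truncating it as needed. For each group in turn, open exactly its windows for $\lceil(1+\varepsilon)k\rceil$ periods.
4. *Decide.* Among shortlisted delays with $v_\tau$ looks at every phase of their window, output a maximizer of $F_\tau(v_\tau)$. If there is none, output $0$.

The constant $C_1$ is sufficiently large, depending on $\varepsilon$. The *survey-only* version sets $x'=\log K$ and omits Step 3.

**Proposition 5.1.** *Under Assumption 2.2, let $\delta\ge1/K$.*

*(a) The survey-only version is pre-planned and uses at most $(1+4\varepsilon)T$ periods for large $K$.*

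*(b) If $R\rho\ge\log^3K$, the full version is an $R$-bit rule that uses at most $(1+4\varepsilon)T+(1+\varepsilon)k+C\rho/b$ periods for large $K$.*

*In both cases the error probability is $o(\delta)$, uniformly in $\theta$.*

The proof is in Appendix B. The data influence the planned gate only once, through the shortlist.

### 5.2. Application to attenuated lidar

Under distance attenuation, [1] finds numerically that a pre-planned gate can reduce the worst-case range variance. For acquisition time, the best gain available to a simple gate has a closed form.

**Corollary 5.2.** *Under Assumption 2.2, let $R\rho=K^{o(1)}$ and $y=o(\log K)$. Then*

$$
\frac{N_{\rm fr}}{N_\star}\sim\frac{1+\rho}{1+\rho\,I(1)/\bar I},
$$

*and the survey-only version comes within a factor $1+O(\varepsilon)$ of $N_\star$.*

The proof is in Appendix C.

## 6. Discussion

For short, weak returns, the value of feedback during acquisition is set by how many separate candidates the gate can select. At fixed pile-up, one movable window helps to first order only after the pulse has been found. Polynomially many windows also shorten the search.

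The results are first-order asymptotics. The proofs neglect terms such as $\log\log K$ relative to $\log K$, so the formulas should not be read as accurate predictions at $K=10^3$. We have assumed a known background and ideal gate edges, and we report no experiments.

Three problems remain open. The first is the optimal expected exposure when the rule may stop early, as in the adaptive-exposure method of [4]. The second is the reliability tradeoff for $\delta<1/K$ or for multi-bin pulses. The third is acquisition when the signal count per pulse does not tend to zero.

## Appendix A. Proofs of the lower bounds

### A.1. Trial laws

Fix $\varepsilon\in(0,1/4)$, an $R$-bit rule, an interval $J$ of at least $cK$ delays, and $f\in\mathcal F$. Write $P_\tau=P_{(\tau,f)}$. For $\tau\in J$, let the *trial law* $Q_\tau$ have intensities in $[b,Cb]$ on the window of $\tau$ and intensity $b$ elsewhere. Let $q_{\tau,i}$ and $p_{\tau,i}$ be the photon probabilities at phase $\tau+i$ under $Q_\tau$ and $P_\tau$.

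For weights $a_i\ge0$ that sum to one, put

$$
X_\tau(\ell)=\sum_{i<w}a_i\,n_{\tau+i}(\ell).
$$

In Sections A.1 and A.2, the numbers $u,h\to\infty$ satisfy, for all $\tau\in J$ and $i<w$,

$$
u\,\mathrm{kl}(q_{\tau,i}\|p)\le(1-\varepsilon)ha_i,\qquad
u\,\mathrm{kl}(q_{\tau,i}\|p_{\tau,i})\le(1-\varepsilon)ya_i,\qquad
e^h=o(K).
\tag{A.1}
$$

Let $L_\tau(\ell)$ and $L'_\tau(\ell)$ be the likelihood ratios of $Q_\tau$ with respect to $P_\varnothing$ and $P_\tau$, based on the seed and the first $\ell$ periods. The rule is the same under all these laws. Hence each ratio is a product of Bernoulli likelihood ratios over the looks in the window of $\tau$.

**Lemma A.1.** *With $Q_\tau$-probability $1-o(1)$, uniformly in $\tau$, every $\ell\ge1$ with $X_\tau(\ell-1)<u$ satisfies*

$$
L_\tau(\ell)\le e^h,\qquad L'_\tau(\ell)\le e^{(1-\varepsilon/2)y}.
$$

*Proof.* Stop at the first $\ell$ with $X_\tau(\ell)\ge u$. Up to that time $X_\tau\le u+1$. By (A.1), the compensator $\sum_in_{\tau+i}\,\mathrm{kl}(q_{\tau,i}\|p)$ of $\log L_\tau$ is then at most $(1-\varepsilon+o(1))h$.

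The one-look likelihood ratios lie in a fixed compact subset of $(0,\infty)$, on which $z\log^2z\le C(z\log z-z+1)$. Each look therefore has log-likelihood variance at most $C$ times its divergence, and the stopped martingale part has variance at most $Ch$. By Doob's inequality, its supremum exceeds $\varepsilon h/4$ with probability at most $C/h$. The same argument applies to $L'_\tau$, with $y$ in place of $h$. ∎

**Lemma A.2.** *If (2.2) holds after $N$ periods, then*

$$
\frac1{|J|}\sum_{\tau\in J}Q_\tau\big(X_\tau(N)<u\big)\to0 .
\tag{A.2}
$$

*Proof.* Split the event according to whether $|\hat\tau-\tau|\ge w$. Lemma A.1 and a change of measure give

$$
Q_\tau\big(X_\tau(N)<u\big)\le o(1)+e^{(1-\varepsilon/2)y}\delta+e^hP_\varnothing\big(|\hat\tau-\tau|<w\big).
$$

The second term equals $\delta^{\varepsilon/2}$. The third has average at most $2we^h/|J|=o(1)$. ∎

These two lemmas do not use dead time, so they also hold for the ideal detector.

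### A.2. What the rule must do when there is no pulse

**Proposition A.3.** *Suppose (A.2) holds at some horizon $N$.*

*(a) We have $P_\varnothing\big(\max_{\tau\in J}X_\tau(N)\ge u\big)\to1$.*

*(b) If $NRe^h=o(Ku)$, then $\sum_{\tau\in J}E_\varnothing X_\tau(N)\ge(1-o(1))|J|u$.*

*Proof.* Let $T_\tau$ be the smaller of $N$ and the first $\ell$ with $L_\tau(\ell)>e^h$. Put $W_\tau=L_\tau(T_\tau)$. One period changes $L_\tau$ by a bounded factor, so $0\le W_\tau\le M:=Ce^h$.

If $X_\tau(T_\tau)<u$, then either $X_\tau(N)<u$ or the event of Lemma A.1 fails. Hence

$$
\frac1{|J|}\sum_{\tau\in J}Q_\tau\big(X_\tau(T_\tau)<u\big)\to0 .
\tag{A.3}
$$

Call $A\subseteq J$ *separated* if its windows are disjoint. For such a set, each bin enters at most one factor of the product of the stopped likelihood ratios. Whether it enters is decided before its photon is observed. The product is therefore a $P_\varnothing$-martingale from bin to bin, and

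$$
E_\varnothing\Big[\prod_{\tau\in A}W_\tau\,\Big|\,U\Big]=1 .
\tag{A.4}
$$

(a) Let $\bar W=|J|^{-1}\sum_\tau W_\tau$, which has mean one. By (A.4), weights with disjoint windows are uncorrelated. Every other covariance is at most $M$, so $\operatorname{Var}\bar W\le2wM/|J|\to0$. For $\mathcal E=\{\max_\tau X_\tau(N)<u\}$,

$$
P_\varnothing(\mathcal E)\le E_\varnothing|\bar W-1|+E_\varnothing[\bar W\mathbf 1_{\mathcal E}]
\le o(1)+\frac1{|J|}\sum_\tau Q_\tau\big(X_\tau(T_\tau)<u\big).
$$

This tends to zero by (A.3).

(b) Changing measure at $T_\tau$ and using (A.3),

$$
\sum_\tau E_\varnothing[W_\tau X_\tau(N)]\ge\sum_\tau E_{Q_\tau}X_\tau(T_\tau)\ge(1-o(1))|J|u .
\tag{A.5}
$$

We now remove the weights. Fix $\kappa\in(0,1)$ and put $\omega=\kappa/M$. Then $e^{\omega W_\tau}\le1+(1+\kappa)\omega W_\tau$. For a separated $A$, expand the product of these bounds and apply (A.4) to each subset of $A$. This gives

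$$
E_\varnothing\Big[\exp\Big(\omega\sum_{\tau\in A}(W_\tau-1-\kappa)\Big)\,\Big|\,U\Big]\le1 .
$$

Let $\mathcal A$ be any family of separated sets determined by $U$. Summing over $\mathcal A$ and using Jensen's inequality yields

$$
E_\varnothing\Big[\max_{A\in\mathcal A}\sum_{\tau\in A}(W_\tau-1-\kappa)\,\Big|\,U\Big]\le\frac M\kappa\log|\mathcal A| .
\tag{A.6}
$$

The actual gates in period $\ell$ are determined by the planned waveform and the detection times in periods $\ell-1$ and $\ell$. There are at most $2/c_0+1$ such detections. Thus, given $U$, the separated set

$$
A_{\ell ij}=\{\tau\in J:\ \tau\equiv j\ (\mathrm{mod}\ w),\ G_{\ell K+\tau+i}=1\}
$$

belongs to a family of at most $2^RK^C\le e^{CR}$ sets. Moreover,

$$
\sum_\tau(W_\tau-1-\kappa)X_\tau(N)=\sum_{\ell<N}\ \sum_{i,j<w}a_i\sum_{\tau\in A_{\ell ij}}(W_\tau-1-\kappa).
$$

By (A.6), the expectation of this sum is at most $CNRe^h=o(Ku)$. Combining with (A.5) gives

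$$
(1+\kappa)\sum_\tau E_\varnothing X_\tau(N)\ge(1-o(1))|J|u .
$$

Since $\kappa$ is arbitrary, (b) follows. ∎

### A.3. Lower bound in Theorem 3.1

Suppose (2.2) holds after $N$ periods. The claimed value of $N_\star$ is $O(K\log K)$, so we may assume $N\le CK\log K$.

Fix a small $\eta>0$ and put $r_0=\lceil(1-\eta)K\rceil$. A detection at a phase in $[K-D,r_0)$ blocks every later phase of the same period. Each period therefore contains at most one such detection, and if it contains one, it has no look at any phase $r\ge r_0$. Under $P_\varnothing$, each look is a detection with conditional probability $p$. Hence

$$
N\ge E_\varnothing\max_{r\ge r_0}n_r(N)+p\sum_{r=K-D}^{r_0-1}E_\varnothing n_r(N).
\tag{A.7}
$$

For an interval $J$ with left endpoint $sK$, choose $f$ attaining $I(s)$ and take $Q_\tau=P_\tau$. Let $a_i$ be proportional to $\mathrm{kl}(p_{sK,i}\|p)$. These divergences sum to $(1+o(1))bI(s)$. They dominate the corresponding divergences at every $\tau\in J$, because $g$ is nonincreasing. Thus, whenever $h\to\infty$ and $e^h=o(K)$, condition (A.1) holds with

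$$
u=\frac{(1-2\varepsilon)h}{bI(s)} .
\tag{A.8}
$$

*First term of (A.7).* Take $J=[r_0,K-w]$ and $h=\log K-\log\log K$. By Lemma A.2 and Proposition A.3(a),

$$
P_\varnothing\Big(\max_{r\ge r_0}n_r(N)\ge\frac{(1-3\varepsilon)\log K}{bI(1-\eta)}\Big)\to1 .
\tag{A.9}
$$

For the ideal detector, Lemma A.2 with these choices gives $N\ge u$. Letting $\eta,\varepsilon\downarrow0$ proves the lower bound on $N_{\rm id}$.

*Second term of (A.7).* If $x<2\log\log K$, then $\rho x$ is negligible by (3.1), and we discard this term. Otherwise take $h=x-\log\log K$. Then $Re^h=1/(b\log K)$, so

$$
\frac{NRe^h}{Ku}\le\frac Ch\to0 .
$$

Partition $[K-D,r_0)$ into intervals with lengths between $\eta K$ and $3\eta K$. From each, delete the last $w-1$ points to obtain an interval $J$ of delays. Then $\sum_{\tau\in J}X_\tau$ is at most the total number of looks in the original interval.

Apply Lemma A.2 and Proposition A.3(b) to each $J$, whose left endpoint we call $s_JK$. This gives

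$$
p\sum_{r=K-D}^{r_0-1}E_\varnothing n_r(N)\ge(1-3\varepsilon)\,h\sum_J\frac{|J|}{I(s_J)} .
$$

For small $\eta$ and large $K$, the Riemann sum is at least $(1-\varepsilon)D/\bar I=(1-\varepsilon)\rho/(b\bar I)$. By (3.1), replacing $h$ by $x$ changes the total by a negligible amount. Insert both bounds in (A.7), and let $\eta\downarrow0$ and then $\varepsilon\downarrow0$. ∎

### A.4. Lower bound in Theorem 3.2

For each $\xi'\in[0,1]$, there is a $\mu\in[1,m]$ with

$$
\Phi(\xi',\beta)\,d(\mu\|1)\le\xi',\qquad\Phi(\xi',\beta)\,d(\mu\|m)\le\beta .
\tag{A.10}
$$

If $\xi'=0$, take $\mu=1$ and let $\sigma\downarrow0$ in (2.3). Otherwise, use continuity to choose $\mu=m^\sigma$ with $0<\sigma<1$ and $d(\mu\|1)/d(\mu\|m)=\xi'/\beta$. The identity

$$
(1-\sigma)d(\mu\|1)+\sigma d(\mu\|m)=c_\sigma(m)
$$

then gives $\Phi(\xi',\beta)\le\beta/d(\mu\|m)$, and (A.10) follows.

Repeat Section A.3, now giving $Q_\tau$ the intensity $b\mu$ at phase $\tau$ and taking

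$$
u=(1-2\varepsilon)\Phi(\xi',\beta)\frac{\log K}b .
$$

For $N_{\rm id}$ and the first term of (A.7), use $\xi'=1$ and $h=\log K-\log\log K$. For the second term, when $\xi>0$, use $\xi'=\xi$ and $h=x-\log\log K$. In both cases (A.10) implies (A.1). In the second case $NRe^h=o(Ku)$ as before.

When $\xi=0$, use $\xi'=0$ and $h=\log\log K$ for the second term. Then $Q_\tau=P_\varnothing$, so Lemma A.2 directly gives the conclusion of Proposition A.3(b). Inserting these bounds in (A.7) proves the claim. ∎

### A.5. Lower bound in Theorem 3.3

Clearly $N\ge V$. By (3.1), this suffices if $x<2\log\log K$. Otherwise let $J$ contain all delays, take $Q_\tau$ and $a_i$ as for (A.8), and set

$$
h=x-\log\log K,\qquad u=\min\Big\{V,\Big\lfloor\frac{(1-2\varepsilon)h}{bI}\Big\rfloor\Big\},\qquad N'=N-V+u .
$$

A phase with $V$ looks after $N$ periods has at least $u$ looks after $N'$ periods. Thus (A.2) holds at horizon $N'$.

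We claim that $N'\ge(1-o(1))(1+\rho)u$. We may assume $N'\le(1+\rho)u$, in which case $N'Re^h/(Ku)\le C/\log K$. Proposition A.3(b) gives $\sum_rE_\varnothing n_r(N')\ge(1-o(1))Ku$. Counting active and dead bins gives

$$
(1+pD)\sum_rE_\varnothing n_r(N')\le KN'+D,
$$

which proves the claim. Hence $N\ge(1-o(1))(V+\rho u)$.

Finally, $bV+\rho\min\{bV,x/I\}\ge c(\log K+\rho x)$. By (3.1), we may therefore replace $h$ by $x$. Let $\varepsilon\downarrow0$. ∎

## Appendix B. Proofs of the upper bounds

### B.1. Properties of the testing time

**Lemma B.1.** *The function $\Phi_s(h,y)$ is continuous on $[0,1]\times[0,\infty)^2$, nondecreasing in each argument, and homogeneous of degree one in $(h,y)$. It lies between $c(h+y)$ and $C(h+y)$. Moreover, for $h,z\ge0$,*

$$
\Phi_s(h,0)=\frac h{I(s)},\qquad\Phi_s(h+z,z)\le\frac{(1+\varepsilon)h}{I(s)}+Cz .
\tag{B.1}
$$

*If $y\le h$, the infimum in (2.3) may be restricted to $\sigma\ge1/2$.*

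*Proof.* Homogeneity is immediate. Monotonicity holds because $c_\sigma(m)$ is nondecreasing in $m\ge1$.

The function $\sum_ic_\sigma(1+g(s)f_i)/(\sigma(1-\sigma))$ extends to a positive continuous function of $(\sigma,s,f)$ on a compact set. This gives the two-sided bound. It also shows that the infimum in (2.3) is continuous in $(s,f)$, uniformly for bounded $(h,y)$. As a function of $(h,y)$, the infimum is upper semicontinuous, being an infimum of linear functions. It is lower semicontinuous by monotonicity and homogeneity. Hence $\Phi$ is continuous.

By concavity in $\sigma$, the ratio $c_\sigma(m)/(1-\sigma)$ increases to $d(m\|1)$ as $\sigma\uparrow1$. This gives the first part of (B.1). The second follows from uniform continuity when $z/h$ is small, and from the two-sided bound otherwise.

Finally, for $\sigma\ge1/2$ and $z=\frac12\log m\ge0$,

$$
c_\sigma(m)-c_{1-\sigma}(m)=2\sqrt m\,\big[(2\sigma-1)\sinh z-\sinh((2\sigma-1)z)\big]\ge0 .
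$$

When $y\le h$, the numerator in (2.3) is no larger at $\sigma$ than at $1-\sigma$. This proves the last claim. ∎

### B.2. The survey

**Lemma B.2.** *Let $cy/b\le u_0\le\dots\le u_{K-1}$ and $T=u_{K-1}+p\sum_{r=K-D}^{K-1}u_r$. For large $K$, there is a pre-planned schedule of at most $(1+4\varepsilon)T$ periods under which phase $r$ receives at least $u_r$ looks with probability $1-o(\delta)$, uniformly in $r$ and $\theta$.*

*Proof.* Put $\gamma_r=u_r/T$, with cyclic indices. Monotonicity and $D\le K$ give $\gamma_r+p\sum_{i=1}^D\gamma_{r-i}\le1$. Following the $\alpha$-scheme of [1], plan to open each bin of phase $r$ independently with probability

$$
\alpha_r=\frac{\gamma_r}{1-p\sum_{i=1}^D\gamma_{r-i}} .
$$

An *episode* consists of $j=\lceil1/\varepsilon\rceil$ such periods followed by one closed period. At its start, draw at most one fictitious detection, at time $-i$ with probability $p\gamma_{-i}$ for $1\le i\le D$. Keep the gate closed until the corresponding dead time ends.

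Under $P_\varnothing$, induction on $t$ in (2.1) shows that bin $t<jK$ of the episode is outside all real and fictitious dead times with probability $1-p\sum_i\gamma_{t-i}$. It is therefore a look with probability $\gamma_t$ and a detection with probability $p\gamma_t$.

Under $P_\theta$, generate background and signal photons independently. With probability $1-O(jb)$, independently of the background and seed, the episode has no signal photon. It then evolves as under $P_\varnothing$. Phase $r$ thus receives at least $(1-o(1))j\gamma_r$ expected looks per episode.

Run $\lceil(1+\varepsilon)T/j\rceil$ episodes. They are independent, because the closed period clears the dead time. Each contributes at most $j$ looks at phase $r$, and the total mean is at least $(1+\varepsilon/2)u_r$. Chernoff's inequality bounds the failure probability by $e^{-cu_r}\le e^{-cy/b}=o(\delta)$. ∎

### B.3. The scores

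Attach an independent infinite Bernoulli sequence to each phase, and let each look read the next entry. This reproduces the law of the experiment, since $G_t$ is chosen before $Z_t$. It also defines every $F_\tau(n)$, whether or not the rule takes the required looks. Scores of disjoint windows are independent.

**Lemma B.3.** *Let $\delta\ge1/K$, and let $\tau$ be the true delay. Uniformly in $\theta$:*

*(a) $P_\theta\big(F_\tau(u_\tau)<(1+\varepsilon)x'\big)=o(\delta)$.*

*(b) If $|\tau'-\tau|\ge w$, then $P_\theta\big(F_{\tau'}(u_{\tau'})\ge(1+\varepsilon)x'\big)\le Ce^{-x'}$.*

*(c) With probability $1-o(\delta)$, every $\tau'$ with $|\tau'-\tau|\ge w$ has $F_{\tau'}(v_{\tau'})<F_\tau(v_\tau)$.*

*Proof.* Let $F'(n)$ be $F_\tau(n)$ with $p$ replaced by the true photon probability at each phase. Put $\omega=(1+\varepsilon/2)/(1+\varepsilon)<1$. For the mean $\hat q$ of $n$ independent $\mathrm{Ber}(q)$ variables, Chernoff's bound gives $P(n\,\mathrm{kl}(\hat q\|q)\ge z)\le2e^{-z}$. Consequently, for every $n$ and $|\tau'-\tau|\ge w$,

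$$
E_\theta e^{\omega F'(n)}\le C,\qquad E_\theta e^{\omega F_{\tau'}(n)}\le C .
\tag{B.2}
$$

Markov's inequality now gives (b).

For any $a\in[0,1]$,

$$
(1-\sigma)\mathrm{kl}(a\|p)+\sigma\,\mathrm{kl}(a\|q)
\ge-\log\big[p^{1-\sigma}q^\sigma+(1-p)^{1-\sigma}(1-q)^\sigma\big]\ge p\,c_\sigma(q/p).
$$

The first step is Jensen's inequality. The second uses $-\log z\ge1-z$ and the weighted arithmetic–geometric mean inequality. Summed over the true window, the right side is $(1+o(1))b\sum_ic_\sigma(1+g(\tau/K)f_i)$. This holds uniformly in $\sigma$, by the continuous extension in the proof of Lemma B.1.

Choose $\sigma$ nearly optimal in (2.3) for the true profile. Whenever $bn\ge(1+\varepsilon)^2\Phi_{\tau/K}(h,y)$, we obtain the deterministic bound

$$
(1-\sigma)F_\tau(n)+\sigma F'(n)\ge(1+\varepsilon)\big[(1-\sigma)h+\sigma y\big].
\tag{B.3}
$$

For (a), take $h=x'$ and $n=u_\tau$. The event in (a) forces $F'>(1+\varepsilon)y$. By (B.2), this has probability at most $C\delta^{1+\varepsilon/2}$.

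For (c), take $h=\log K\ge y$ and $n=v_\tau$. We may choose $\sigma\ge1/2$, and then (B.3) implies

$$
\big(F_\tau-(1+\varepsilon)\log K\big)_+\ge(1+\varepsilon)y-F' .
$$

Condition on the true window and take a union bound over $\tau'$, using (B.2). The failure probability is at most

$$
E_\theta\min\{1,CKe^{-\omega F_\tau}\}
\le CE_\theta e^{-\omega(F_\tau-(1+\varepsilon)\log K)_+}
\le C\delta^{1+\varepsilon/2}E_\theta e^{\omega F'}=o(\delta).\qquad∎
$$

### B.4. Proof of Proposition 5.1

By Lemmas B.2 and B.3(a), the true delay is shortlisted with probability $1-o(\delta)$. In the survey-only version $u_r=v_r$, so Lemma B.3(c) proves part (a).

Now suppose $R\rho\ge\log^3K$. Then $x'\le\log K$, so $u_r\le v_r$. Use Lemma B.3(b) and Chernoff's inequality in each residue class modulo $w$. With probability $1-O(K^{-2})$, the shortlist has at most $C(Ke^{-x'}+\log K)$ members. We have

$$
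Ke^{-x'}\le\frac{C\rho\min\{R,1/b\}}{\log^2K},\qquad S\ge\frac{c\min\{R,1/b\}}{\log K}.
$$

Also $\rho\min\{R,1/b\}=\min\{R\rho,D\}\ge\log^3K$. The shortlist therefore has at most $CS\rho/\log K$ members, and it is not truncated if $C_1$ is large.

Condition on the survey, and consider the group containing the true delay. Each of its periods has an incident photon in a planned-open bin with probability at most $\varepsilon/10$, independently of the others. With probability $1-e^{-ck}=1-o(\delta)$, there are at most $\varepsilon k/3$ such periods.

Since $D\le K$, each of these can obstruct looks only in itself and the next period. Earlier dead time obstructs at most one more period. At least $k$ periods are therefore unobstructed, and every phase of the true window reaches $u_\tau+k\ge v_\tau$ looks. Lemma B.3(c) gives the error bound.

The menu in Step 3 has at most $K^S\le2^R$ waveforms. Since $k\le C\log K/b$, that step lasts at most $(1+\varepsilon)k+C\rho/b$ periods. ∎

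### B.5. Upper bounds in Theorems 3.1–3.3

The ideal detector can observe $v_{K-1}$ periods and maximize $F_\tau(v_\tau)$. Lemmas B.1 and B.3(c) give the stated upper bounds on $N_{\rm id}$.

For $N_\star$, use the full algorithm if $R\rho\ge\log^3K$ and the survey-only version otherwise. In both cases $x\le x'\le x+4\log\log K$ for large $K$.

*Theorem 3.1.* By (B.1) and $y=o(\log K)$,

$$
\frac x{I(r/K)}\le bu_r\le\frac{(1+O(\varepsilon))x}{I(r/K)}+C(y+\log\log K),\qquad
bv_r\le\frac{(1+O(\varepsilon))\log K}{I(r/K)} .
$$

Hence

$$
bT\le(1+O(\varepsilon))\Big(\frac x{I(1)}+\frac{\rho x}{\bar I}\Big)+C\rho(y+\log\log K),\qquad
bk\le\frac{\log K-x}{I(1)}+O(\varepsilon)\log K .
$$

Insert these in Proposition 5.1, use (3.1), and let $\varepsilon\downarrow0$.

*Theorem 3.2.* Here $u_r=u$ and $v_r=v$ do not depend on $r$. The running time is at most $(1+O(\varepsilon))(v+\rho u)+C\rho/b$. Continuity of $\Phi$ gives

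$$
bu\sim(1+\varepsilon)^2\Phi(\xi,\beta)\log K,\qquad bv\sim(1+\varepsilon)^2\Phi(1,\beta)\log K .
$$

The term $C\rho/b$ is negligible because $\Phi(\xi,\beta)>0$. Let $\varepsilon\downarrow0$.

*Theorem 3.3.* Again $u_r=u$ and $v_r=v$. There are three cases.

- If $V\le u$, run only the survey, with all targets equal to $V$.
- If $u<V\le v$, run Steps 1–3 with $V$ in place of $v$.
- If $V>v$, run the algorithm and then open the phases from $\hat\tau-w+1$ to $\hat\tau+2w-2$. This last stage has a menu of at most $K$ waveforms. By the argument of Section B.4, $(1+\varepsilon)(V-v)+O(\varepsilon)\log K/b$ further periods supply the remaining looks.

In each case the failure probability is $o(\delta)$, and the time is at most

$$
(1+O(\varepsilon))\big(V+\rho\min\{V,u\}\big)+C\rho/b .
$$

Use the bound on $bu_r$ from the proof of Theorem 3.1 together with (3.1), and let $\varepsilon\downarrow0$. ∎

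## Appendix C. Proofs of the free-running results

**Lemma C.1.** *Let $\rho=K^{o(1)}$ and $N\ge1/b$. Under free-running, for any $P_\theta$ or for $P_\varnothing$, with probability $1-O(K^{-2})$,*

$$
n_r(N)=(1+o(1))\frac N{1+\rho}\qquad\text{uniformly in }r .
$$

*Proof.* Let $(\mathsf An)_r=n_r+p\sum_{i=1}^Dn_{r-i}$, with cyclic indices. Sum (2.1) over the bins of phase $r$. Up to an error of one, $N-n_r$ equals the number of detections at phases $r-1,\dots,r-D$.

The compensator of this count is $p\sum_in_{r-i}+O(bN)$. Its martingale part has increments bounded by one and predictable variation at most $CN\rho$. Freedman's inequality [16] bounds the probability of a deviation $z$ by $2\exp(-z^2/(2CN\rho+2z/3))$. Hence, with probability $1-O(K^{-2})$,

$$
\|\mathsf An-N\mathbf 1\|_\infty\le C\big(\sqrt{N\rho\log K}+bN+1\big)\le NK^{-1/2+o(1)} .
\tag{C.1}
$$

The matrix $\mathsf A$ is circulant, with eigenvalues $1+p\sum_{i=1}^D\zeta^i$ for $\zeta^K=1$. For $\zeta\ne1$, put $a=|1-\zeta|\ge4/K$. The eigenvalue has modulus

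$$
\frac{|1-(1-p)\zeta-p\zeta^{D+1}|}a\ge\frac{\sqrt{p^2+(1-p)a^2}-p}a\ge\frac{(1-p)a}{a+2p}\ge\frac c\rho .
$$

Thus $\|\mathsf A^{-1}\|_2\le C\rho$. For any vector $z$,

$$
\|z\|_\infty\le\|\mathsf Az\|_\infty+p\sqrt D\,\|z\|_2\le C\rho^2\|\mathsf Az\|_\infty .
$$

Apply this to $z=n-N\mathbf 1/(1+pD)$, and use (C.1) and $pD\sim\rho$. ∎

*Proof of Corollaries 4.1 and 5.2.* Here $x\sim\log K$. Thus (3.1) holds if $y=o(\log K)$, and $\xi=1$ in the setting of Theorem 3.2.

Run the free-running detector for $\lceil(1+\varepsilon)(1+\rho)v_{K-1}\rceil$ periods and maximize $F_\tau(v_\tau)$. By Lemmas C.1 and B.3(c), the error probability is $o(\delta)$. Since $\varepsilon$ is arbitrary,

$$
N_{\rm fr}\le(1+o(1))(1+\rho)N_{\rm id}.
$$

For $g\equiv1$, Theorems 3.1 and 3.2 give $N_\star\sim(1+\rho)N_{\rm id}$. Since $N_{\rm fr}\ge N_\star$, Corollary 4.1 follows.

For general $g$, apply (A.9) to free-running. It implies $N_{\rm fr}\ge1/b$, so Lemma C.1 applies under $P_\varnothing$. Together they give $N_{\rm fr}\ge(1-o(1))(1+\rho)N_{\rm id}$. Dividing by the value of $N_\star$ in Theorem 3.1 gives the ratio in Corollary 5.2. Finally, (B.1) shows that the survey-only version has

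$$
bT\le(1+O(\varepsilon))\Big(\frac1{I(1)}+\frac\rho{\bar I}\Big)\log K,
$$

and Proposition 5.1(a) completes the proof. ∎
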